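# Limits of Continuous Scattering-Based Design Without the Realizability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent scattering-based design interconnects subsystems whose quadratic supply rates satisfy a liveness condition and a realizability condition. This paper determines how far the second condition can be removed. For fixed supply rates it is unnecessary. However, if the supply rates range independently over all live ones, no design whose feedthrough depends continuously on them guarantees a finite $\mathcal L_2$ gain, even with nonlinear dynamic controllers. If $k$ subsystems with $m$ inputs and $p$ outputs share one supply rate, such a design exists if and only if $k$ is a multiple of an integer $j(m,p)$. This integer is 2 for $m=p=1$, is 24 for $m=p=2$, and grows at least exponentially with $\max(m,p)$. For $\min(m,p)=1$ the design is linear and explicit. For $m,p\ge2$ it is necessarily nonlinear.

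## I. Introduction

Dissipativity [1] allows the stability of a network to be deduced from the supply rates of its parts, and scattering transformations [2], [3] reshape those supply rates so that the deduction succeeds. Polushin [4], [5] has developed this into a modular design method. In [5], two subsystems are joined by a controller computed from their supply rates alone. The result has a finite $\mathcal L_2$ gain and can serve as a subsystem at the next step. Two hypotheses are placed on the supply rates. Liveness [6] fixes the number of negative eigenvalues. Realizability requires a block of the eigenvector matrix to be invertible, and the controller is built from its inverse. It fails, for example, for the minimum-gain supply rate $|y|^2-|\eta|^2$ of [7].

This paper asks whether a better formula could cover every live supply rate. The formula may produce nonlinear dynamic controllers. It must guarantee a finite gain from rest, uniformly over the subsystems with the given supply rates, and its feedthrough must depend continuously on those supply rates. The answers are as follows.

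- Each tuple of live supply rates has a suitable controller, but no continuous formula covers all tuples (Theorem 1).
- For $k$ subsystems with a common supply rate, a continuous formula exists exactly when $j(m,p)$ divides $k$ (Theorem 2). A pairwise first step, as in [5], is therefore possible only for $m=p=1$.
- In the same setting with $m,p\ge2$, no linear formula exists for any $k$, although nonlinear ones exist for infinitely many $k$ (Theorem 2). The latter are obtained by an existence argument.
- For a common supply rate and $\min(m,p)=1$, the least number of continuous linear formulas needed is found exactly when $16\nmid k$, and is bounded on both sides otherwise (Theorem 3).

Topological obstructions to feedback are surveyed in [8]. The closest earlier work concerns continuous dependence on plant data, for canonical forms [9], for stabilization of parametrized linear systems [10], [11], and for collective steering [12]. Counting continuous branches by cup products is an idea of Schwarz and Smale [13], applied to stabilization in [14]. The topological theorems used here are classical, as is the distinction between linear and homotopy triviality of a bundle. The contribution is the reduction of the design problem to these notions in both directions. No earlier classification of this kind for supply rates is known to the author.

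Section II gives the background and Section III states the problem. The controllers are constructed in Section IV, and the matching lower bounds are proved in Section V. An example and conclusions follow in Sections VI and VII. Two topological lemmas are proved in the Appendices.

## II. Dissipative Systems and Their Supply Rates

As in [5], signals are continuous functions on $\mathbb R_+$. A system with input $\eta\in\mathbb R^m$ and output $y\in\mathbb R^p$, where $m,p\ge1$, is *dissipative* with supply rate

$$s(\eta,y)=\begin{bmatrix}\eta\\y\end{bmatrix}^TW\begin{bmatrix}\eta\\y\end{bmatrix},\qquad W=W^T,$$

if its trajectories carry a storage $\mathcal V\ge0$ with $\mathcal V(t_1)-\mathcal V(t_0)\le\int_{t_0}^{t_1}s\,d\tau$ for $t_0\le t_1$. A constant gain $y=H\eta$ is dissipative, with $\mathcal V=0$, if $s\ge0$ on its graph.

The matrix $W$ is *live* if it has exactly $p$ negative eigenvalues. Let $\mathcal L_{m,p}$ be the set of live matrices. For $W\in\mathcal L_{m,p}$, let $E(W)$ be the span of the corresponding eigenvectors, and let $\mu(W)$ be the least modulus of a negative eigenvalue. Both are continuous on $\mathcal L_{m,p}$.

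Let $X$ be the Grassmannian of $p$-planes in $\mathbb R^{m+p}$. It is connected and has dimension $mp$. Each $E\in X$ equals $E(W_E)$ for

$$W_E:=I-2\Pi_E,$$

where $\Pi_E$ is the orthogonal projector onto $E$. Denote by $A:E\to\mathbb R^m$ and $B:E\to\mathbb R^p$ the coordinate projections. The *realizability condition* of [5] says that $B$ is invertible for $E=E(W)$. With zero weighting matrix, the controller of [5] is $\omega=AB^{-1}y$ for each subsystem. It is continuous on the realizable set and unbounded near its boundary.

Let $\xi$ and $\xi^\perp$ be the bundles over $X$ with fibres $E$ and $E^\perp$. A vector bundle of rank $n$ is *fibre homotopy trivial* if its sphere bundle has a continuous map to $S^{n-1}$ that is a homotopy equivalence on each fibre [15]. Write $J(\cdot)$ for the class of a bundle up to stable fibre homotopy equivalence. The following results are used.

**(F1)** Over a connected finite complex, these classes form a finite abelian group $\tilde J$ under direct sum [16].

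**(F2)** Let $\phi(M)$ count the integers in $[1,M]$ congruent to $0,1,2$ or $4$ modulo 8, and let $\lambda$ be the tautological line bundle over $\mathbb{RP}^M$. Both $\lambda-1\in\widetilde{KO}(\mathbb{RP}^M)$ and $J(\lambda)$ have order $2^{\phi(M)}$, and $(\lambda-1)^2=-2(\lambda-1)$. Also, $\tilde J(S^4)=\mathbb Z/24$ [17], [18].

**(F3)** Let $2^a$ be the largest power of 2 dividing $k$. Write $a=4a_1+a_0$ with $0\le a_0\le3$, and put $\rho(k)=8a_1+2^{a_0}$. There are orthogonal $k\times k$ matrices $\Gamma_0=I,\Gamma_1,\dots,\Gamma_{\rho(k)-1}$ with $\Gamma_i^T\Gamma_l+\Gamma_l^T\Gamma_i=0$ for $i\ne l$. Moreover, $\rho(k)>M$ if and only if $2^{\phi(M)}\mid k$ (Hurwitz and Radon; see [19]).

**(F4)** Homeomorphisms of closed smooth manifolds preserve rational Pontryagin classes (Novikov [20]).

**(F5)** If two sphere bundles over a finite complex are related by a fibrewise map of degree $\pm d$, $d\geq1$, then the difference of their $J$-classes is annihilated by a power of $d$ [18, Part I, Theorem 1.1].

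**Definition 1.** The integer $j(m,p)$ is the order of $J(\xi)$ in $\tilde J(X)$. $\square$

Throughout, $M:=\max(m,p)$.

**Lemma 1.**

i) If $\min(m,p)=1$, then $j(m,p)=2^{\phi(M)}$.

ii) If $m,p\ge2$, then $j(m,p)$ is divisible by $2^{\phi(M)}$ and by every odd prime $q\le M+1$. Moreover, $j(m,p)\ge mp+2$.

iii) $j(2,2)=24$. $\square$

The proof is in Appendix I. Note that $\phi(M)\ge(M-1)/2$, so $j(m,p)$ grows at least exponentially with $M$.

## III. Problem Statement and Assumptions

Consider subsystems $\Sigma_1,\dots,\Sigma_k$, where $\Sigma_i$ is dissipative with supply rate $s_i$ and live matrix $W_i$. Realizability is not assumed. The interconnection is that of [5]:

$$\eta_i=\chi_i+\omega_i,\qquad \omega=\mathcal Cy,\qquad \zeta:=(\omega,y).$$

Symbols without an index denote stacked vectors. The input is $\chi$ and the output is $\zeta$.

The *controller* $\mathcal C$ is any causal map between continuous signals. It may be nonlinear, time-varying or infinite-dimensional, and a controller with a state is started at rest. Its *feedthrough* is

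$$h(y):=(\mathcal C\bar y)(0),$$

where $\bar y$ is the constant signal with value $y$.

**Definition 2.** A controller is *admissible* for $(W_1,\dots,W_k)$ if there is $\gamma$ such that

$$\int_0^t|\zeta|^2d\tau\le\gamma^2\int_0^t|\chi|^2d\tau,\qquad t\ge0,\tag{1}$$

for all subsystems with these supply rates and all trajectories with zero initial storage. It is *incrementally admissible* if, in addition, (1) holds for the difference of any two trajectories whenever the subsystems are dissipative constant gains. $\square$

Inequality (1) is the guarantee of [5, Corollary 3] for trajectories starting at rest. A linear admissible controller is incrementally admissible. As in [5], the bounds concern whatever trajectories exist; see also Remark 2.

**Definition 3.** A *continuous design* on a set of supply rate data assigns an admissible controller $\mathcal C_W$ to each element $W$, so that the feedthrough $h_W(y)$ is jointly continuous in $(W,y)$. The design is *linear*, or *incrementally admissible*, if all its controllers are. $\square$

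Neither the gain $\gamma$ nor the controller dynamics need depend continuously on $W$.

**Problem.** Decide when a continuous design exists on the whole set of live supply rates. When one exists, obtain also the *closure property* of [5]: the interconnection should be dissipative with a live and realizable supply rate. $\square$

## IV. Design of the Interconnection Controller

### A. A separation estimate

**Lemma 2.** Consider a memoryless controller $\omega=h(y)$ with $h$ continuous.

i) Suppose that $\sum_is_i(\omega_i,y_i)\le-\delta|\zeta|^2$ for some $\delta>0$ and all $y$. Put $w=\max_i\|W_i\|$ and $\gamma=1+2w/\delta$. Then the interconnection is dissipative with storage $\frac2\delta\sum_i\mathcal V_i$ and supply rate $\gamma^2|\chi|^2-|\zeta|^2$. In particular, the controller is admissible and has the closure property.

ii) Let all $W_i$ equal $W$, and put $\epsilon=\epsilon(W):=\mu(W)/(6\|W\|)$. Suppose that for each $y$ there is $y'$ with

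$$(\omega_i,y_i')\in E(W)\ \text{ for all } i,\qquad |y-y'|\le\epsilon|\omega|.\tag{2}$$

Then i) applies with $\delta=\mu(W)/3$.

**Proof.** For i), expanding the supply rates gives

$$\sum_is_i(\chi_i+\omega_i,y_i)\le-\delta|\zeta|^2+2w|\chi||\zeta|+w|\chi|^2\le\frac\delta2\left(\gamma^2|\chi|^2-|\zeta|^2\right).$$

The matrix $\operatorname{diag}(\gamma^2I,-I)$ is live and realizable.

For ii), put $\zeta'=(\omega,y')$. Then $|\zeta-\zeta'|\le\epsilon|\zeta'|$ and $\epsilon\le1/6$. Hence

$$\sum_is_i(\omega_i,y_i)\le\left(-\mu+(2\epsilon+\epsilon^2)\|W\|\right)|\zeta'|^2\le-\frac\mu2|\zeta'|^2\le-\frac\mu3|\zeta|^2.\qquad\square$$

In the rest of this section the subsystems share the matrix $W$, and the aim is to satisfy (2) continuously.

### B. Linear design for one input or one output

Let $\min(m,p)=1$. If $p=1$, take a unit vector spanning $E(W)$, with output coordinate $n_0$ and input part $n'$. If $m=1<p$, take a unit vector spanning $E(W)^\perp$, with input coordinate $n_0$ and output part $n'$. In both cases write $n'=(n_1,\dots,n_M)$.

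For $S\subset\{1,\dots,M\}$ and an injection $\iota:S\to\{0,\dots,\rho(k)-1\}$, define

$$T=\sum_{l\in S}n_l\Gamma_{\iota(l)},\qquad Y=n_0I+\epsilon T.$$

By (F3), $T^TT=|n_S|^2I$, where $n_S=(n_l)_{l\in S}$. Wherever $Y$ is invertible, define the controller by

$$\omega_i=(Y^{-1}y)_i\,n'\quad(p=1),\qquad\quad \omega=-Y^{-1}\begin{bmatrix}n'^Ty_1\\ \vdots\\ n'^Ty_k\end{bmatrix}\quad(m=1<p).\tag{3}$$

Both expressions are unchanged when the unit vector is negated. They are therefore continuous functions of $W$.

**Lemma 3.** The controller (3) satisfies (2). The set $\mathcal L_{m,p}$ is covered by $\lceil(M+1)/\rho(k)\rceil$ open sets, on each of which one controller of this form is defined.

**Proof.** For $p=1$, put $x=Y^{-1}y$ and $y'=n_0x$. Then $(\omega_i,y_i')\in E(W)$, and

$$|y-y'|=\epsilon|Tx|\le\epsilon|n'||x|=\epsilon|\omega|.$$

For $m=1<p$, formula (3) reads $n_0\omega_i+n'^Ty_i=-\epsilon(T\omega)_i$. Take $y_i'=y_i+\epsilon(T\omega)_i\,n'/|n'|^2$, or $y'=y$ if $n'=0$. Then (2) holds again.

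Now partition $\{1,\dots,M\}$ into $\lceil(M+1)/\rho(k)\rceil$ sets. The first, $S_1$, has at most $\rho(k)-1$ elements and may be empty. The others have at most $\rho(k)$ elements.

For $S_1$, choose $\iota$ to avoid 0. Then $T$ is skew-symmetric, and $Y^TY=(n_0^2+\epsilon^2|n_{S_1}|^2)I$. If this matrix is singular, then $n_0=0$ and $n_S\ne0$ for another set $S$ of the partition. The matrix $Y=\epsilon T$ belonging to that set is invertible. $\square$

### C. Nonlinear design: technical results

Let $m,p\ge2$. For $E\in X$, let $\sigma_1\le\dots\le\sigma_p$ be the singular values of $B$, and put $|B|=(B^TB)^{1/2}$. With $\tau_c=c/(3p)$ and $\sigma_0=0$, define

$$Z_c=\{E\in X:\ \sigma_c\le\tau_c,\ \ \sigma_l\ge\tau_l\text{ for all }l>c\},\qquad c=0,\dots,p.$$

These closed sets cover $X$: take the largest $c$ with $\sigma_c\le\tau_c$.

Over $Z_c$, the first $c$ singular values are separated from the others. Their right and left singular vectors therefore span continuously varying subspaces $E_c\subset E$ and $F_c\subset\mathbb R^p$. The map $U=B|B|^{-1}$ is an isometry from the orthogonal complement of $E_c$ in $E$ onto $F_c^\perp$. Linear maps are applied to $k$-tuples componentwise.

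**Lemma 4.** Let $m,p\ge2$ and $j(m,p)\mid k$. There are norm-preserving, positively homogeneous maps $g_E:(\mathbb R^p)^k\to E^k$, jointly continuous in $E$ and the argument, such that for every $c$ and every $E\in Z_c$,

$$g_E(y^0+y^1)=g_E(y^0)+U^{-1}y^1,\qquad g_E(y^0)\in E_c^k,\tag{4}$$

whenever $y^0\in F_c^k$ and $y^1\in(F_c^\perp)^k$. $\square$

The proof is in Appendix II. Property (4) confines the nonlinearity to the directions in which realizability nearly fails. Define

$$x_E(y):=D^{-1}g_E(y),\qquad D:=\max(|B|,1/3),$$

where the maximum is applied to the eigenvalues of $|B|$. This map is jointly continuous in $(E,y)$.

**Lemma 5.** The vector $x=x_E(y)$ satisfies $|Bx-y|\le|Ax|$.

**Proof.** Let $E\in Z_c$, and split $y=y^0+y^1$ as in (4). Then $x=x^0+x^1$, where $x^0=3g_E(y^0)\in E_c^k$ and $x^1=D^{-1}U^{-1}y^1$. Let $\Pi$ be the spectral projector of $|B|$ for the interval $[0,1/3]$.

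The vector $Bx^0-y^0$ lies in $F_c^k$. Its norm is at most $\frac23|x^0|$, because $|y^0|=\frac13|x^0|$ and $\sigma_c\le\frac13$.

The vector $Bx^1-y^1=U(|B|-D)x^1$ lies in $(F_c^\perp)^k$. Its norm is at most $\frac13|\Pi x^1|$.

Since $\Pi x^0=x^0$, it follows that

$$|Bx-y|^2\le\tfrac49|\Pi x|^2\le\tfrac89|\Pi x|^2\le|x|^2-|Bx|^2=|Ax|^2.\qquad\square$$

### D. Procedure

**Procedure 1.**

**Given:** $W\in\mathcal L_{m,p}$ and a multiple $k$ of $j(m,p)$.

1. Compute $E(W)$ and $\epsilon=\epsilon(W)$.
2. If $\min(m,p)=1$, use (3) with $S=\{1,\dots,M\}$ and $\iota(l)=l$.
3. Otherwise, form $E'=\{(\omega,y/\epsilon):(\omega,y)\in E(W)\}$ and set $\omega=A\,x_{E'}(y/\epsilon)$.

**Corollary 1.** Procedure 1 is a continuous design on $\mathcal L_{m,p}$. It has the closure property, with gain $\gamma=1+6\|W\|/\mu(W)$.

**Proof.** In Step 2, Lemma 1 and (F3) give $\rho(k)>M$. Hence the first open set of Lemma 3 is all of $\mathcal L_{m,p}$.

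In Step 3, take $y'=\epsilon Bx_{E'}(y/\epsilon)$. Then $(\omega_i,y_i')\in E(W)$, and Lemma 5 gives $|y-y'|\le\epsilon|\omega|$.

Both formulas are continuous, and Lemma 2 applies. $\square$

## V. Limits of Continuous Design

All the lower bounds come from the map that sends the port variables of the subsystems to the external input producing them.

**Lemma 6.** Let $W_1,\dots,W_k$ be live and nonsingular, and let $\mathcal C$ be admissible with continuous feedthrough $h$. On $P=\bigoplus_iE(W_i)^\perp$, define

$$\Phi(\eta,y)=\eta-h(y).$$

Then $|z|\le(1+\gamma)|\Phi(z)|$ for all $z\in P$. If $\mathcal C$ is incrementally admissible, then also $|z-z'|\le(1+\gamma)|\Phi(z)-\Phi(z')|$ for all $z,z'\in P$.

**Proof.** The form $s_i$ is positive definite on $E(W_i)^\perp$. Graphs of matrices are dense among subspaces of this dimension. Hence $E(W_i)^\perp$ is a limit of graphs of dissipative constant gains $H_i$.

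Fix such gains and a point $z=(\eta,y)$ on the product of their graphs. Keep $\eta$ and $y$ constant in time, and set $\omega=\mathcal C\bar y$ and $\chi=\eta-\omega$. This is a trajectory with zero storage. Dividing (1) by $t$ and letting $t\to0$ gives

$$|(h(y),y)|\le\gamma|\eta-h(y)|.$$

Since $z=(h(y),y)+(\eta-h(y),0)$, the first inequality holds at $z$. The constant $\gamma$ does not depend on the $H_i$, so the inequality passes to $P$ by continuity of $h$. The same argument applied to two trajectories gives the second inequality. $\square$

**Theorem 1.** Let $k\ge1$, and let the dimensions $m_i,p_i\ge1$ be arbitrary.

i) Every tuple of live matrices has an admissible static linear controller with the closure property.

ii) There is no continuous design on $\prod_i\mathcal L_{m_i,p_i}$.

**Proof.** For i), choose matrices $K_i$ whose graphs $\{(K_iy_i,y_i)\}$ are so close to $E(W_i)$ that $s_i$ is negative definite on them. Then apply Lemma 2 i).

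For ii), suppose a design exists. Let $W_1=W_E$, with $E$ ranging over the Grassmannian $X$ for $(m_1,p_1)$. Fix $W_i=\operatorname{diag}(I,-I)$ for $i>1$. The spaces $P$ of Lemma 6 form the direct sum of $\xi^\perp$ and a trivial bundle. The map $\Phi$ is continuous on this bundle and does not vanish off the zero section.

At the plane $E=\{\eta=0\}$, one has $P=\{y=0\}$ and $\Phi(\eta,0)=\eta-h(0)$. This is nonzero for all $\eta\ne0$, so $h(0)=0$ there. Thus $\Phi/|\Phi|$ is the identity on the unit sphere of this fibre. Since $X$ is connected, it is a homotopy equivalence on the unit sphere of every fibre.

Therefore $J(\xi)=-J(\xi^\perp)=0$. This contradicts Lemma 1, by which $j(m_1,p_1)\ge2$. $\square$

**Theorem 2.** Consider $k$ subsystems with a common matrix $W$ ranging over $\mathcal L_{m,p}$.

i) A continuous design exists if and only if $j(m,p)\mid k$. In that case there is a memoryless one with the closure property.

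ii) The following are equivalent:

- (a) a linear continuous design exists;
- (b) an incrementally admissible continuous design exists;
- (c) $\min(m,p)=1$ and $2^{\phi(M)}\mid k$.

**Proof.** Sufficiency in i) is Corollary 1. For necessity, restrict a design to the matrices $W_E$. The spaces $P$ now form $k\xi^\perp$, the direct sum of $k$ copies of $\xi^\perp$. As in the proof of Theorem 1, $\Phi/|\Phi|$ is a fibre homotopy trivialization. Hence $kJ(\xi)=0$.

In ii), Corollary 1 shows that (c) implies (a), and (a) implies (b). Assume (b). By i) and Lemma 1, it remains to exclude $m,p\ge2$.

By Lemma 6, $\Phi$ is injective and proper on each fibre. By invariance of domain, it maps each fibre homeomorphically onto $\mathbb R^{km}$.

Appendix I gives a closed manifold $Q$ and a smooth map $Q\to X$ such that the pullback $V$ of $k\xi^\perp$ has a nonzero rational Pontryagin class $p_1(V)$. The map $V\to Q\times\mathbb R^{km}$ induced by $\Phi$ is a continuous bijection between manifolds of equal dimension, so it is a homeomorphism. Adding a point at infinity to each fibre gives a homeomorphism of closed smooth manifolds

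$$S(V\oplus\mathbb R)\longrightarrow Q\times S^{km}$$

that commutes with the projections to $Q$.

The two tangent bundles are stably the pullbacks of $TQ\oplus V$ and of $TQ$. The projections have sections, so they are injective on cohomology. By (F4), $p_1(V)=0$ rationally, which is a contradiction. $\square$

**Corollary 2.** For two subsystems with a common supply rate, a continuous design on $\mathcal L_{m,p}$ exists only if $m=p=1$. For $m=p=2$ and $k$ subsystems, one exists exactly when $24\mid k$, and it is never linear. $\square$

When one formula does not suffice, the formulas can be counted. Let $b$ be the least number of open sets that cover the live supply rate data and each carry a linear continuous design.

**Theorem 3.**

i) For a common supply rate with $\min(m,p)=1$,

$$\frac{M+1}{\rho(k)+2}\le b\le\left\lceil\frac{M+1}{\rho(k)}\right\rceil.$$

The upper bound is an equality whenever $16\nmid k$.

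ii) For independent supply rates, $b\ge1+\max_i\max(m_i,p_i)$.

**Proof.** The upper bound in i) follows from Lemmas 2 and 3. For the lower bounds, pull a cover back to $X=\mathbb{RP}^M$ along $E\mapsto W_E$. Over each set of the cover, Lemma 6 shows that $\Phi$ is a linear trivialization of $k\xi^\perp$. One of $\xi,\xi^\perp$ is $\lambda$, so $k\lambda$ is stably trivial over each set.

Shrink the cover to a cover by subcomplexes. A product of $b$ classes, each vanishing on one of its sets, is zero. This holds in ordinary cohomology and in $KO$-theory. Let $2^a$ be as in (F3).

In $KO$-theory, (F2) gives

$$0=\big(k(\lambda-1)\big)^b=\pm k^b2^{b-1}(\lambda-1).$$

Thus $(a+1)b\ge\phi(M)+1\ge(M+1)/2$. Since $2a\le\rho(k)$, the lower bound in i) follows.

Let $u$ generate $H^1(\mathbb{RP}^M;\mathbb Z/2)$. The Stiefel–Whitney class $w_{2^a}(k\lambda)$ is $u^{2^a}$. Hence $u^{2^ab}=0$, that is, $2^ab\ge M+1$. If $16\nmid k$, then $2^a=\rho(k)$, which proves the equality.

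For ii), vary one supply rate over the copy of $\mathbb{RP}^M$ described in Appendix I, and fix the others at $\operatorname{diag}(I,-I)$. Then $u$ vanishes on each set of the cover, so $u^b=0$. $\square$

**Remark 1.** The lower bounds use only matrices with eigenvalues $\pm1$ and subsystems that are constant gains. They do not arise from poor conditioning or from complicated subsystem dynamics. They do not apply to rules whose feedthrough switches discontinuously. $\square$

**Remark 2.** Existence and uniqueness of trajectories for general subsystems are not addressed here. For dissipative constant gains, however, the algebraic loop of Procedure 1 is solvable for every value of $\chi$.

To see this, note that the estimate in Lemma 2 makes the homogeneous map $\Phi$ nonvanishing off the origin on any product of nonnegative $m$-planes. Each such plane is the graph of a map $E(W)^\perp\to E(W)$, and scaling this map to zero preserves nonnegativity. One can then deform $W$ to $\operatorname{diag}(I,-I)$ within $\mathcal L_{m,p}$. Thus $\Phi$ has degree $\pm1$ and is onto. $\square$

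## VI. Example

Let $m=p=1$, and consider

$$s_\vartheta(\eta,y)=\eta^2+y^2-2(\eta\cos\vartheta+y\sin\vartheta)^2.$$

The values $\vartheta=\pi/2$, $3\pi/4$ and $\pi$ give the small-gain, passivity and minimum-gain supply rates. The controller of [5] with zero weighting matrix is $\omega_i=y_i\cot\vartheta$, which diverges at $\vartheta=\pi$. Since $j(1,1)=2$, no continuous design for a single subsystem can repair this for all $\vartheta$.

For two subsystems, Procedure 1 has $\epsilon=1/6$ and gives

$$\omega=\frac{\cos\vartheta}{\sin^2\vartheta+\frac1{36}\cos^2\vartheta}\begin{bmatrix}\sin\vartheta&\frac16\cos\vartheta\\-\frac16\cos\vartheta&\sin\vartheta\end{bmatrix}y.$$

This matrix is smooth and $\pi$-periodic in $\vartheta$, and its norm is at most 6. For every $\vartheta$, the interconnection is dissipative with supply rate $49|\chi|^2-|\zeta|^2$. At $\vartheta=\pi$ the controller is the gyrator $\omega_1=6y_2$, $\omega_2=-6y_1$. The coupling between the subsystems, which may be set to zero in [5], is what removes the singularity.

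The following table lists some block sizes.

| Dimensions | $j(m,p)$ | Linear design possible |
|---|---|---|
| $m=p=1$ | 2 | yes |
| $\min(m,p)=1$, $M=2,3$ | 4 | yes |
| $\min(m,p)=1$, $M=4,\dots,7$ | 8 | yes |
| $\min(m,p)=1$, $M=8$ | 16 | yes |
| $m=p=2$ | 24 | no |

## VII. Conclusions

The realizability condition of [5] can be dropped for any fixed supply rates, but no continuous design covers all tuples of live supply rates. For a common supply rate, continuity is recovered exactly when the first interconnection joins a multiple of $j(m,p)$ subsystems. The resulting module has a realizable supply rate, so the method of [5] applies to it from then on. For subsystems with at least two inputs and two outputs, this first step requires a nonlinear controller. An explicit formula for that controller, and the values of $j(m,p)$ beyond those in Lemma 1, are not obtained here.

## Appendix I: Proof of Lemma 1

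Let $r\le\min(m,p)$. The Grassmannian of $r$-planes in $\mathbb R^{M+r}$ embeds in $X$ as follows. Add a fixed $(p-r)$-plane if $M=m$. Otherwise, add a fixed $(m-r)$-plane and take the orthogonal complement. The stable class of $\xi$ pulls back to plus or minus that of the tautological bundle.

Taking $r=1$ and using (F2) proves i), and also the divisibility by $2^{\phi(M)}$ in ii).

**Part ii).** Take $r=2$, and let $Q$ be the manifold of oriented 2-planes in $\mathbb R^{M+2}$. It is a complex quadric of complex dimension $M$. Its tautological plane bundle $\nu$ is a complex line bundle, whose Euler class satisfies $\langle e^M,[Q]\rangle=\pm2$.

Since $M\ge2$, the class $p_1(\nu)=e^2$ is rationally nonzero. The pullback of $k\xi^\perp$ to $Q$ therefore has $p_1=\pm ke^2\ne0$, as used in Theorem 2.

Suppose that $kJ(\xi)=0$, and let $q\le M+1$ be an odd prime. The mod $q$ Thom class $\Theta$ of $k\nu$ is then stably pulled back from a sphere, so its Steenrod power $\mathcal P^1\Theta$ vanishes. By the Cartan formula, $\mathcal P^1\Theta=ke^{q-1}\Theta$. Also $e^{q-1}\ne0$ modulo $q$, since $q-1\le M$. Hence $q\mid k$.

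For $M=2,3$, these divisibilities give $j\ge12\ge M^2+2$. For $M\ge4$, they give $j\ge15\cdot2^{(M-1)/2}\ge M^2+2$. Thus $j\ge mp+2$.

**Part iii).** For $m=p=2$, the space $X$ is a closed orientable 4-manifold, doubly covered by $Q$. Orient it so that $\langle p_1(\xi),[X]\rangle=1$.

Suppose that $kJ(\xi)=0$. Extend a stable fibre homotopy trivialization radially, and make it transverse to the origin. The preimage of the origin is a closed oriented 4-manifold $X'$. It has a degree-one map $f:X'\to X$, and $TX'$ is stably $f^*(TX\oplus k\xi)$. The signature theorem gives

$$\operatorname{sign}X'-\operatorname{sign}X=k/3.$$

This difference is the signature of the intersection form on the kernel of $f_*$ in $H_2(X';\mathbb Z)$, modulo torsion. That form is unimodular. It is also even, because $w_2(X')$ is pulled back from $X$. Its signature is therefore divisible by 8, so $24\mid k$. This is the standard signature obstruction of surgery theory [21].

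Conversely, let $\beta\in\widetilde{KO}(X)$ be the pullback of a generator of $\widetilde{KO}(S^4)$ under a degree-one map, with the sign chosen so that $\langle p_1(\beta),[X]\rangle=2$. By (F2), $24J(\beta)=0$. The space $B\mathrm{Spin}$ is 3-connected with $\pi_4=\mathbb Z$. Hence every stable bundle over $X$ with $w_1=w_2=0$ is a multiple of $\beta$, and the multiple is determined by $p_1$. In particular, $4\xi=2\beta$ stably.

Let $\xi_3$ be obtained from $\xi$ through the homomorphism $O(2)\to O(2)$ that triples rotation angles. It has the same Stiefel–Whitney classes as $\xi$, and $p_1(\xi_3)=9p_1(\xi)$. Thus $\xi_3-\xi=4\beta$.

Tripling angles is a fibrewise map $S(\xi)\to S(\xi_3)$ of degree 3. By (F5), $4\cdot3^lJ(\beta)=0$ for some $l$. Together with $24J(\beta)=0$, this gives $12J(\beta)=0$. Therefore $24J(\xi)=0$. $\square$

## Appendix II: Proof of Lemma 4

For Euclidean spaces $F,F'$ of equal dimension, let $\mathcal G(F,F')$ be the space of homotopy equivalences between their unit spheres. Extend each to a norm-preserving, positively homogeneous map $F\to F'$. Write $\mathcal G_n=\mathcal G(\mathbb R^n,\mathbb R^n)$.

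**Connectivity.** For $n\ge3$, the inclusion $\mathcal G_n\to\mathcal G_{n+1}$ given by $g\mapsto g\oplus1$ is $(n-2)$-connected. Indeed, let $\mathcal F_n\subset\mathcal G_{n+1}$ consist of the maps fixing a base point of $S^n$. The evaluation fibration shows that $\mathcal F_n\to\mathcal G_{n+1}$ is $(n-1)$-connected. By Freudenthal's theorem, $\mathcal F_{n-1}\to\mathcal F_n$ is $(n-2)$-connected. Comparing the two factorizations of $\mathcal F_{n-1}\to\mathcal G_{n+1}$ proves the claim.

**Compression.** Consider a pair of fibre bundles with fibres $(\mathcal G_{n'},\mathcal G_n)$, where $n'\ge n$, over a finite complex of dimension at most $n-2$. Working cell by cell, any section of the larger bundle can be deformed into the smaller one. The deformation can be stationary on any subcomplex where the section already lies in the smaller bundle.

By Lemma 1, $k\ge mp+2=\dim X+2$. Compression is therefore available over subcomplexes of $X$ whenever $n\ge k$. The sets $Z_c$ are compact and semialgebraic, so $X$ has a triangulation in which all of them are subcomplexes [22].

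**An initial section.** Since $kJ(\xi)=0$, for some $r$ there is a section of the bundle with fibre $\mathcal G(\mathbb R^{kp}\oplus\mathbb R^r,E^k\oplus\mathbb R^r)$. Compression yields a section $g$ of the bundle with fibre $\mathcal G(\mathbb R^{kp},E^k)$.

**The set $Z_0$.** The set $\Omega\subset X$ on which $B$ is invertible is the space of graphs of $m\times p$ matrices. It is contractible and contains $Z_0$. Over $\Omega$, the composition $Ug$ is a map $\Omega\to\mathcal G_{kp}$.

After composing $g$ with a fixed reflection if necessary, its values have degree one. It is then homotopic to the constant map with value $I$. Restrict this homotopy to $Z_0$, and extend it to a homotopy of sections over $X$. The new section equals $U^{-1}$ over $Z_0$, which is (4) for $c=0$.

**The sets $Z_c$, $c\ge1$.** Suppose that (4) holds over each of $Z_0,\dots,Z_{c-1}$. Over $Z_c$, the maps

$$g'\oplus U^{-1},\qquad g'\in\mathcal G(F_c^k,E_c^k),$$

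form a subbundle with fibre $\mathcal G_{ck}$.

Let $c'<c$. Over $Z_c\cap Z_{c'}$, one has $E_{c'}\subset E_c$ and $F_{c'}\subset F_c$, and the isometries $U$ agree where both are defined. Hence $g$ already lies in the subbundle over $Z_c\cap(Z_0\cup\dots\cup Z_{c-1})$.

Since $ck\ge k$, the section can be compressed into the subbundle over $Z_c$, relative to this intersection. Extend the homotopy by the stationary one on $Z_0\cup\dots\cup Z_{c-1}$, and then extend it over $X$. Now (4) holds over $Z_0,\dots,Z_c$. Induction on $c$ completes the proof. $\square$
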